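# SCALARISATION OF THE STRICTLY EFFICIENT SUBGRADIENT WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient conditions are given for all strictly efficient subgradients of a nonconvex map into $\mathbb R^m$, ordered by a closed pointed solid cone, to admit linear scalarisation. For a bounded set-valued map with closed epigraph, convex values and compact convex domain, the epigraph must contain every face of dimension less than $m$ of its closed convex hull. For a quadratic map on a Hilbert space, with a uniformly positive scalarisation and range not contained in a ray, every singular semidefinite scalarisation with strictly positive weights must have multiplicity at least $m-1$ at zero. Under the same positivity assumption, this spectral condition characterises the quadratic programmes that have no duality gap for all strictly feasible choices of their linear and constant terms.

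## 1. INTRODUCTION

Linear scalarisation and Lagrange multipliers are the basic tools of set-valued optimisation, and much work has gone into freeing them from convexity. Sach [17] introduced ic-cone-convexlike maps, and Schrage [18] has studied multiplier rules with closely convexlike data. For general nonconvex data one uses sublinear scalarisations [7, 8] or process-valued multipliers [6] instead. Li and Xu [10] defined the strictly efficient subgradient. They obtained optimality conditions with ic-cone-convexlike data, but their scalarisation of subgradients [10, Theorem 3.2] requires a cone-convex map. We ask for which maps that theorem is true.

Section 3 answers this for bounded maps into $\mathbb R^m$ with closed epigraph, convex values and compact convex domain. The theorem holds exactly when every linear perturbation is cone-convexlike, and exactly when the epigraph contains the faces of dimension less than $m$ of its closed convex hull. With fewer than $m$ variables, this forces cone-convexity. We also find the corresponding threshold for Lipschitz maps between Banach spaces, when the ordering cone is solid and has a bounded base.

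Section 4 answers the question for quadratic maps on a Hilbert space that have a uniformly positive scalarisation. Section 5 shows, for both classes and under Slater's condition, when Lagrange multipliers survive all affine perturbations of the data. In the set-valued case the domain is there required not to lie in a line.

Several sufficient conditions are known in the quadratic case. Polyak [15] treated two functions, Beck and Eldar [3] three functions of complex variables, Beck [2] matrix variables, and Jeyakumar and Li [9] trust-region problems with linear constraints. Matveev [12] gave spectral conditions in Hilbert space. Wang and Kılınç-Karzan [19] used repeated blocks, and in [20] they characterised convex hull exactness of an individual problem under an assumption on its cone of multipliers. To our knowledge, no necessary and sufficient condition on the quadratic parts alone has been given.

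Some ingredients are borrowed. The dimension count in Theorem 3.1 goes back to Dubins [5]; see also Pataki [13]. The principle that convex projections force a closed set to contain low-dimensional faces is due to Barov, Cobb and Dijkstra [1]. Moving along the kernel of a Lagrangian Hessian, as in Theorem 4.1, is also standard [9, 19]. The main new steps are the constructions of subgradients that cannot be scalarised (Lemma 3.3 and Theorem 4.2) and the reduction of the quadratic problem to exposed points (Lemma 4.1).

## 2. PRELIMINARIES AND DEFINITIONS

Let $X$ be a real Hausdorff locally convex space and $Y$ a real Banach space. Let $D\subset Y$ be a closed convex cone with nonempty interior and a closed bounded base $B$. Thus $B$ is convex, $0\notin B$ and $D=\operatorname{cone}B$, where $\operatorname{cone}M=\{\lambda z:\lambda\ge0,\ z\in M\}$. Fix $e\in\operatorname{int}D$, and put
$$D^*=\{f\in Y^*:f\ge0\text{ on }D\},\qquad B^{st}=\{f\in Y^*:\inf f(B)>0\}.$$
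**Except in Theorem 3.2 and the two lemmas of this section, $Y$ has finite dimension $m$.** In that case $B^{st}=\operatorname{int}D^*$.

For $F:X\to2^Y$ we write $\operatorname{dom}F$, $\operatorname{gr}F$ and $F(X)$ for the domain, graph and range, and $\operatorname{epi}F=\operatorname{gr}F+(\{0\}\times D)$. The space of continuous linear operators is $L(X,Y)$.

DEFINITION 2.1: ([4, 10]) A point $\bar z\in M\subset Y$ is *strictly efficient*, written $\bar z\in FE(M,B)$, if some open ball $U$ centred at zero satisfies
$$\operatorname{cone}(M-\bar z)\cap(U-B)=\emptyset.\tag{2.1}$$
For $\bar y\in F(\bar x)$, the set $\partial_{FE}F(\bar x,\bar y)$ of *strict subgradients* consists of those $T\in L(X,Y)$ for which $\bar y-T\bar x\in FE((F-T)(X),B)$.

DEFINITION 2.2: The map $F$ is *scalarisable* if, for each $(\bar x,\bar y)\in\operatorname{gr}F$ and $T\in\partial_{FE}F(\bar x,\bar y)$, some $f\in B^{st}$ satisfies
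$$f\big(y-\bar y-T(x-\bar x)\big)\ge0,\qquad\forall (x,y)\in\operatorname{gr}F.\tag{2.2}$$

DEFINITION 2.3: The map $F$ is *$D$-convex* if $\operatorname{epi}F$ is convex, *$D$-convexlike* if $F(X)+D$ is convex, and *nearly $D$-subconvexlike* if $\operatorname{cl}(F(X)+D)$ is convex. It is *ic-$D$-convexlike* [17] if $\operatorname{int}\operatorname{cone}(F(X)+D)$ is convex and its closure contains $F(X)+D$.

The first lemma isolates an argument from [10].

LEMMA 2.1. *If (2.1) holds, then it holds with $M+D$ in place of $M$. If, in addition, $\operatorname{cl}\operatorname{cone}(M+D-\bar z)$ is convex, then some $f\in B^{st}$ attains its minimum over $M$ at $\bar z$.*

PROOF: Suppose that $\lambda(z+\lambda_1b_1-\bar z)=u-b$, with $\lambda,\lambda_1\ge0$, $z\in M$, $b,b_1\in B$ and $u\in U$. Then
$$\frac{\lambda(z-\bar z)}{1+\lambda\lambda_1}=\frac{u}{1+\lambda\lambda_1}-\frac{b+\lambda\lambda_1b_1}{1+\lambda\lambda_1}\in U-B,$$
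contrary to (2.1). For the second assertion, separate the closed convex cone from the open convex set $U-B$. This gives $f\ne0$ which is nonnegative on the cone and satisfies $\inf f(B)\ge\sup f(U)>0$. ∎

LEMMA 2.2. *Let $f\in B^{st}$ and $\delta_f=\inf f(B)/(2\sup_{b\in B}\|b\|)$. If $\bar z\in M$ and*
$$f(z-\bar z)\ge-\delta_f\|z-\bar z\|,\qquad\forall z\in M,$$
*then $\bar z\in FE(M,B)$.*

PROOF: The Lipschitz function $f+\delta_f\|\cdot\|$ is nonnegative on $\operatorname{cone}(M-\bar z)$. It is at most $-\frac12\inf f(B)$ on $-B$, so it is negative on $U-B$ for small $U$. ∎

In particular, (2.2) with $f\in B^{st}$ always implies $T\in\partial_{FE}F(\bar x,\bar y)$. Thus $F$ is scalarisable exactly when the equivalence in [10, Theorem 3.2] holds for $F$.

We shall use two classical results. *Milman's theorem* says that if a compact set has compact closed convex hull, then it contains the extreme points of that hull. *Straszewicz's theorem* [16, Theorem 18.6] says that every extreme point of a compact convex set in finite dimensions is a limit of exposed points.

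## 3. SCALARISATION FOR SET-VALUED MAPPINGS

DEFINITION 3.1: The map $F$ is *admissible* if $\operatorname{dom}F$ is nonempty, compact and convex, $F(X)$ is bounded, $\operatorname{epi}F$ is closed, and each $F(x)+D$ is convex.

The space $X$ may, for example, be a Banach space with its weak topology. For admissible $F$, choose a bound $\rho$ for $F(X)$ and put
$$\Gamma=\{(x,y)\in\operatorname{epi}F:\|y\|\le\rho\},\qquad K=\operatorname{cl}\operatorname{conv}\operatorname{epi}F.$$
Both $\Gamma$ and $\operatorname{cl}\operatorname{conv}\Gamma$ are compact, $\operatorname{gr}F\subset\Gamma$, and
$$\operatorname{epi}F=\Gamma+(\{0\}\times D),\qquad K=\operatorname{cl}\operatorname{conv}\Gamma+(\{0\}\times D)\subset\operatorname{dom}F\times Y.\tag{3.1}$$
For $a\in K$, let
$$V(a)=\{v\in X\times Y:a\pm tv\in K\text{ for some }t>0\}.$$
This is a linear subspace, whose dimension is that of the smallest face of $K$ containing $a$.

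DEFINITION 3.2: The *convexity index* of $F$ is
$$\kappa(F)=\inf\{\dim V(a):a\in K\setminus\operatorname{epi}F\},\qquad\inf\emptyset=\infty.$$

Thus $\kappa(F)\ge m$ means that $\operatorname{epi}F$ contains every face of $K$ of dimension less than $m$. For an operator $R$ on $X$ and $a=(x,y)$, we write $Ra$ for $Rx$.

LEMMA 3.1. *Let $F$ be admissible and let $\Phi$ be a face of $K$, possibly $K$ itself. Suppose that $a$ minimises $\dim V(\cdot)$ over $\Phi\setminus\operatorname{epi}F$, and that the minimum is finite. Then the projection onto $X$ is injective on $V(a)$.*

PROOF: Suppose that $0\ne(0,v)\in V(a)$. The line $a+\mathbb R(0,v)$ meets $K$ in a closed interval $I$ having $a$ in its relative interior, and $I\subset\Phi$. By (3.1) and the pointedness of $D$, the interval is a segment or a half-line with direction in $\{0\}\times D$.

An endpoint $b$ of $I$ satisfies $V(b)\subset V(a)$ and $(0,v)\notin V(b)$. By minimality, $b\in\operatorname{epi}F$. Since the fibres of $\operatorname{epi}F$ are convex and stable under addition of $D$, we get $I\subset\operatorname{epi}F$, a contradiction. ∎

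LEMMA 3.2. *Let $F$ be admissible with $\kappa(F)<\infty$. Then $1\le\kappa(F)\le\dim\operatorname{dom}F$. For each integer $i$ with $\kappa(F)\le i\le\dim\operatorname{dom}F$, there are $R\in L(X,\mathbb R^i)$, $f\in B^{st}$, $p\in X^*$ and $a_1\in K$ such that*
$$Ra_1\in\operatorname{int}R(\operatorname{dom}F),\qquad \ell(a_1)<h(Ra_1),\tag{3.2}$$
*where*
$$\ell(x,y)=f(y)-p(x),\qquad h(u)=\min\{\ell(a):a\in\Gamma,\ Ra=u\}.$$
*The function $h$ is lower semicontinuous on $R(\operatorname{dom}F)$.*

PROOF: Take $a\in K\setminus\operatorname{epi}F$ with $\dim V(a)=\kappa(F)$. By Lemma 3.1, $V(a)$ projects injectively into $\operatorname{span}(\operatorname{dom}F-\operatorname{dom}F)$. This gives the upper bound on $\kappa(F)$.

Enlarge the projection of $V(a)$ to an $i$-dimensional subspace of this span, and choose $R\in L(X,\mathbb R^i)$ bijective on that subspace. Then $R(\operatorname{dom}F)$ has nonempty interior, and $a$ is an extreme point of $K'=\{b\in K:Rb=Ra\}$.

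The set $\Gamma'=\Gamma\cap K'$ is nonempty and compact. We claim that
$$a\notin\operatorname{cl}\operatorname{conv}\Gamma'+(\{0\}\times D).$$
Indeed, suppose that $a=b+(0,d)$ is such a decomposition. Both $b$ and $b+(0,2d)$ lie in $K'$, so $d=0$. Then $a$ is extreme in $\operatorname{cl}\operatorname{conv}\Gamma'$, and Milman's theorem gives $a\in\Gamma'\subset\operatorname{epi}F$. This proves the claim.

Strict separation gives $f\in D^*$ and $p\in X^*$ with $\ell(a)<\min\ell(\Gamma')=h(Ra)$. A small change of $f$ preserves this inequality and puts $f$ in $B^{st}$. The function $h$ is lower semicontinuous because $\Gamma$ is compact. Hence we obtain (3.2) by moving $a$ slightly towards a point of $\Gamma$ whose image under $R$ is interior to $R(\operatorname{dom}F)$.

Finally, if $\kappa(F)=0$ we could take $i=0$. Then (3.2) would give $\ell(a_1)<\min\ell(\Gamma)=\min\ell(K)$, which is impossible. ∎

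The next lemma turns a missing face into a strict subgradient that cannot be scalarised. Its last assertion is needed only in Section 5.

LEMMA 3.3. *Let $F$ be admissible with $\kappa(F)<m$. Then there are $(\bar x,\bar y)\in\operatorname{gr}F$ and $T\in\partial_{FE}F(\bar x,\bar y)$ for which (2.2) fails for every nonzero element of $D^*$.*

*Suppose also that $\dim\operatorname{dom}F\ge2$, and let $O\subset Y$ be an open set, invariant under positive scalars, which meets $\ker f$ for every $f\in B^{st}$. Then we can arrange that $(F-T)(X)$ meets $\bar y-T\bar x+O$.*

PROOF: Apply Lemma 3.2 with $i=\min\{m-1,\dim\operatorname{dom}F\}\ge1$, and scale $\ell$ so that $f(e)=1$. Put $u=Ra_1$. Choose $a_0\in\Gamma$ with $Ra_0=u$ and $\ell(a_0)=h(u)$.

Let $\pi_0(x,y)=y-p(x)e$, so that $f\circ\pi_0=\ell$. By (3.2),
$$\pi_0(a_1)-\pi_0(a_0)=\tau-ce,\qquad \tau\in\ker f,\quad c>0.$$
Choose an injective linear map $J:\mathbb R^i\to\ker f$ with $\tau=Jw$ for some $w$. For $t>0$, define
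$$T_tx=p(x)e+tJRx,\qquad\pi_t(x,y)=y-T_tx.$$
Then $f\circ\pi_t=\ell$ for all $t$.

We first find a strictly efficient point close to $\pi_t(a_0)$. Let $\bar a_t$ minimise
$$\ell(a)+\delta_f\|\pi_t(a)-\pi_t(a_0)\|$$
over $\Gamma$. The triangle inequality and Lemma 2.2 give $\pi_t(\bar a_t)\in FE(\pi_t(\Gamma),B)$. Write $\bar a_t=a+(0,d)$ with $a\in\operatorname{gr}F\subset\Gamma$ and $d\in D$. Strict efficiency forces $d=0$. Thus $\bar a_t\in\operatorname{gr}F$ and $T_t\in\partial_{FE}F(\bar a_t)$.

Comparison with $a_0$ gives
$$\ell(\bar a_t)+\delta_f\|\pi_t(\bar a_t)-\pi_t(a_0)\|\le h(u).\tag{3.3}$$
Both $\ell$ and $\pi_0$ are bounded on $\Gamma$, so $tJ(R\bar a_t-u)$ is bounded. Hence $R\bar a_t\to u$ as $t\to\infty$. Lower semicontinuity of $h$ gives $\liminf\ell(\bar a_t)\ge h(u)$, and (3.3) yields
$$\pi_t(\bar a_t)-\pi_t(a_0)\to0.\tag{3.4}$$

Next we find a point of $K$ whose image is strictly better. As $u$ is interior to $R(\operatorname{dom}F)$, there are $\eta>0$ and $b\in\operatorname{gr}F$ with $Rb=u+\eta w$. For large $t$, the point $\hat a_t=a_1+(b-a_1)/(\eta t)$ belongs to $K$, and $R\hat a_t=u+w/t$. Therefore
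$$\pi_t(\hat a_t)-\pi_t(a_0)=\pi_0(\hat a_t)-\pi_0(a_0)-Jw\to-ce.$$
By (3.4), $\pi_t(\hat a_t)-\pi_t(\bar a_t)\in-\operatorname{int}D$ for large $t$. An inequality (2.2) with a functional in $D^*$ extends from $\operatorname{gr}F$ to $K$. For $T_t$ and $\bar a_t$, it fails at $\hat a_t$ unless the functional is zero.

For the last assertion, take $\sigma\in O\cap\ker f$. Either $i\ge2$ or $i=m-1$, so $J$ can be chosen with both $\tau$ and $\sigma$ in its range. Write $\sigma=-Jw'$, and choose $\eta'>0$ and $b'\in\operatorname{gr}F$ with $Rb'=u+\eta'w'$. By (3.4), $\pi_t(b')-\pi_t(\bar a_t)$ differs from $t\eta'\sigma$ by a bounded vector. It therefore lies in $O$ for large $t$. ∎

THEOREM 3.1. *Let $\dim Y=m$ and let $F$ be admissible. The following are equivalent.*

(a) *$F$ is scalarisable.*

(b) *$\kappa(F)\ge m$.*

(c) *$F-T$ is $D$-convexlike for every $T\in L(X,Y)$.*

(d) *$F-T-z$ is ic-$D$-convexlike for every $T\in L(X,Y)$ and $z\in Y$.*

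PROOF: Lemma 3.3 shows that (a) implies (b).

Assume (b), put $\pi(x,y)=y-Tx$, and fix $a\in K$. The set
$$\{b\in K:\pi(b)=\pi(a)-se\text{ for some }s\ge0\}$$
is nonempty and convex, and it is compact by (3.1). Let $a'$ be an extreme point of the subset on which $s$ is largest.

If $\dim V(a')\ge m$, then some nonzero $v\in V(a')$ has $\pi(v)\in\mathbb Re$. Take $t>0$ with $a'\pm tv\in K$. If $\pi(v)\ne0$, one of these two points has a larger value of $s$. If $\pi(v)=0$, they contradict extremality. Hence $\dim V(a')<m$, and $a'\in\operatorname{epi}F$ by (b).

It follows that $\pi(a)\in\pi(\operatorname{epi}F)$. Thus $(F-T)(X)+D=\pi(\operatorname{epi}F)=\pi(K)$ is convex, which is (c).

A convex set with nonempty interior generates a convex cone with dense interior, so (c) implies (d). Under (d), every cone $\operatorname{cl}\operatorname{cone}((F-T)(X)+D-z)$ is convex, and Lemma 2.1 gives (a). ∎

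Nonconvex scalarisable maps must be highly degenerate.

COROLLARY 3.1. *Let $X=\mathbb R^n$, and let $F$ be admissible and scalarisable, but not $D$-convex. Then $n\ge m$. Moreover, for some $f\in B^{st}$ and $p\in X^*$, the minimisers of $x\mapsto\min f(F(x))-p(x)$ include the whole relative boundary of a compact convex set of dimension at least $m$.*

PROOF: Here $\kappa(F)$ is finite, so Theorem 3.1 and Lemma 3.2 give $m\le\kappa(F)\le n$. With $f$ from that lemma, put
$$\varphi(x)=\min f(F(x)),\qquad\psi(x)=\min\{f(y):(x,y)\in K\}.$$
By (3.2), $\psi<\varphi$ at some point. Since $\psi$ is convex and $\varphi$ is lower semicontinuous, this also happens at a point of the relative interior of $\operatorname{dom}F$. Let $p$ be a subgradient of $\psi$ there.

The minimisers of $f(y)-p(x)$ on $K$ form a compact face $\Phi\not\subset\operatorname{epi}F$. Choose $a$ as in Lemma 3.1. The smallest face containing $a$ has dimension at least $m$ and projects injectively into $X$. By minimality, its relative boundary lies in $\Phi\cap\operatorname{epi}F$. Its projection is the required set. ∎

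REMARK 3.1. On the Euclidean unit ball $\Omega\subset\mathbb R^n$, let $F(x)=(1-\|x\|^2)e$. Then $K=\Omega\times D$ and $\kappa(F)=n$, so the bound $n\ge m$ is sharp. Neither convexity assumption in Definition 3.1 can be omitted from Theorem 3.1. Indeed, a map whose graph consists of two points is scalarisable by Lemma 2.1, but it is not $D$-convexlike when the two values are incomparable.

The threshold $n<m$ has the following form in infinite dimensions.

THEOREM 3.2. *Let $X$ and $Y$ be Banach spaces, let $D$ be as in Section 2, and let $\Omega$ be the closed unit ball of $X$. Every scalarisable Lipschitz map $F:\Omega\to Y$ is $D$-convex if and only if $X$ embeds isomorphically in a closed hyperplane of $Y$.*

PROOF: All closed hyperplanes of $Y$ are isomorphic to one another and to $Y/\mathbb Re$.

Suppose that $X$ embeds, and let $F$ be Lipschitz but not $D$-convex. There are $x',x''\in\operatorname{int}\Omega$, with midpoint $x_0$, such that
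$$\Delta=\tfrac12\big(F(x')+F(x'')\big)-F(x_0)\notin D.$$
Choose $f\in B^{st}$ with $f(e)=1$ and $f(\Delta)=-c<0$. Then $\Delta=\tau-ce$ with $\tau\in\ker f$. Automorphisms of $\ker f$ act transitively on its nonzero vectors, so there is an embedding $J:X\to\ker f$ with $\tau=Jw$ for some $w$.

For large $t$, the map $\pi_t=F-tJ$ is bi-Lipschitz, so $\pi_t(\Omega)$ is closed and bounded. Apply Ekeland's principle [14] to $f$ on this set. It gives $z_t=\pi_t(x_t)$ with
$$f(z_t)+\delta_f\|z_t-\pi_t(x_0)\|\le f(\pi_t(x_0)),\qquad f(z-z_t)\ge-\delta_f\|z-z_t\|\quad\forall z\in\pi_t(\Omega).$$
By Lemma 2.2, $tJ\in\partial_{FE}F(x_t,F(x_t))$. Since $f\circ\pi_t=f\circ F$, the first inequality gives $x_t\to x_0$, and then $z_t-\pi_t(x_0)\to0$. Consequently
$$\tfrac12\big(\pi_t(x'+w/t)+\pi_t(x''+w/t)\big)-z_t\to-ce\in-\operatorname{int}D.$$
Thus $F$ is not scalarisable.

Now suppose that $X$ does not embed, and let $F(x)=(1-\|x\|)e$. This map is not $D$-convex. For any $T$, the induced operator $X\to Y/\mathbb Re$ is not bounded below. Hence there are unit vectors $v_j$ and numbers $\alpha_j\ge0$ with $Tv_j-\alpha_je\to0$. Given $x\in\Omega$, choose $s_j\in[0,2]$ with $\|x+s_jv_j\|=1$. Then
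$$(F-T)(x+s_jv_j)+s_j\alpha_je\to-Tx.$$
Therefore $\operatorname{cl}((F-T)(\Omega)+D)=\operatorname{cl}(-T(\Omega)+D)$ is convex, and $F$ is scalarisable by Lemma 2.1. ∎

## 4. SCALARISATION FOR QUADRATIC MAPPINGS

In this section $X\ne\{0\}$ is a real Hilbert space, $\dim Y=m\ge2$, and $Q(x)=Q(x,x)$ for a continuous symmetric bilinear map $X\times X\to Y$. Such a map is not admissible, and we argue directly.

DEFINITION 4.1: The map $Q$ is *definite* if there are $f_0\in D^*$ and $c>0$ with $f_0(Q(x))\ge c\|x\|^2$ for all $x$.

DEFINITION 4.2: Suppose that $f\circ Q\ge0$. The *multiplicity* $\mu(f)$ is the supremum of the integers $d\ge0$ such that, for every $\varepsilon>0$, the inequality $f(Q(v))\le\varepsilon\|v\|^2$ holds on some $d$-dimensional subspace.

Let $A_f$ be the self-adjoint operator of $f\circ Q$. By the spectral theorem, $\mu(f)=\infty$ if zero belongs to the essential spectrum of $A_f$. Otherwise $\mu(f)=\dim\ker A_f$, and $A_f$ is uniformly positive on $(\ker A_f)^\perp$. In finite dimensions, $\mu(f)$ is simply the nullity.

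CONDITION (M). For every $f\in B^{st}$ with $f\circ Q\ge0$, either $\mu(f)=0$ or $\mu(f)\ge m-1$.

Let $Q$ be definite. After perturbing $f_0$ and passing to an equivalent inner product, we may assume that $f_0\in B^{st}$ and $f_0(Q(x))=\|x\|^2$. This does not change $\mu$. Put
$$P=\operatorname{conv}\Big(\operatorname{cl}\{Q(v):\|v\|=1\}\cup\{d\in D:f_0(d)=1\}\Big).$$
This is a compact convex subset of the hyperplane $\{f_0=1\}$. Call $r\in P$ *thick* if there are $(m-1)$-dimensional subspaces $N_j\subset X$ with
$$\sup\{\|Q(v)-r\|:v\in N_j,\ \|v\|=1\}\to0.\tag{4.1}$$
The thick points form a closed set.

LEMMA 4.1. *Let $Q$ be definite and normalised as above.*

(i) *If (M) holds, every extreme point of $P$ outside $D$ is thick.*

(ii) *If (M) fails, there are $f\in B^{st}$ with $f(e)=1$, a nonzero $r\in\ker f$, a subspace $N$ with $1\le\dim N\le m-2$, and $c>0$, such that*
$$Q(v)=\|v\|^2r,\qquad f(Q(v+w))\ge c\|w\|^2,\qquad\forall v\in N,\ w\in N^\perp.\tag{4.2}$$

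PROOF: Let $r\notin D$ be an exposed point of $P$. There is $f\in Y^*$ with $f(r)=0$ and $f>0$ on $P\setminus\{r\}$. Then $f\in B^{st}$ and $f\circ Q\ge0$. Since $r$ is a limit of values of $Q$ on the unit sphere, $\mu(f)\ge1$. By compactness of $P$, unit vectors $v_j$ satisfy $f(Q(v_j))\to0$ if and only if $Q(v_j)\to r$. Hence
$$r\text{ is thick}\iff\mu(f)\ge m-1.\tag{4.3}$$
Assertion (i) now follows from Straszewicz's theorem.

Suppose that $f'$ violates (M). It is nonnegative on $P$ and vanishes somewhere on $P$, so it vanishes at an extreme point $r'$. This point is not in $D$, and it is not thick because $\mu(f')\le m-2$. By Straszewicz's theorem, some exposed point $r$ also lies outside $D$ and is not thick.

By (4.3), the functional $f$ exposing $r$ has $1\le\mu(f)\le m-2$. Scale it so that $f(e)=1$, and take $N=\ker A_f$. Then (4.2) holds. ∎

THEOREM 4.1. *Let $Q$ be definite. Then $Q-T$ is nearly $D$-subconvexlike for every $T\in L(X,Y)$ if and only if (M) holds. If $\dim X<\infty$, the same is true with "$D$-convexlike" in place of "nearly $D$-subconvexlike".*

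PROOF: Write $F=Q-T$. The function $f_0\circ F$ is bounded below and coercive. In finite dimensions this makes $F(X)+D$ closed, so only the first assertion needs proof.

*Sufficiency.* Let $C=\operatorname{cone}P$, a closed convex cone containing $D$ and $Q(X)$. The identity
$$\lambda F(x)+(1-\lambda)F(x')-F(\lambda x+(1-\lambda)x')=\lambda(1-\lambda)Q(x-x')$$
shows that $F(X)+C$ is convex. By coercivity of $f_0\circ F$ and compactness of $P$, its closure is $W=\operatorname{cl}F(X)+C$. It suffices to prove that $W\subset\operatorname{cl}F(X)+D$.

Since $f_0$ is bounded below on $W$, each point of $W$ is a boundary point plus a nonnegative multiple of $e$. So let $z$ be a boundary point, and let $g\ne0$ attain its minimum over $W$ at $z$. Then $g\ge0$ on $C$, and $g(e)>0$. By Lemma 4.1(i),
$$z=z_0+s_1r_1+\dots+s_qr_q+d,\tag{4.4}$$
with $z_0\in\operatorname{cl}F(X)$, $d\in D$, each $s_i>0$ and each $r_i$ thick. Minimality gives $g(r_i)=0$ and $g(z_0)=\inf g(F(X))$.

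We show that, if $q\ge1$, then $z_0+s_1r_1\in\operatorname{cl}F(X)$. Choose $x_j$ with $F(x_j)\to z_0$. This sequence is bounded, and it is minimising for the quadratic function $g\circ F$. Hence $\|g\circ F'(x_j)\|\to0$.

Let $N_j$ be as in (4.1) for $r_1$. The vectors $r_1$ and $e$ are independent, so $Y/\operatorname{span}\{r_1,e\}$ has dimension $m-2$. There is therefore a unit vector $v_j\in N_j$ with
$$F'(x_j)v_j=\alpha_jr_1+\beta_je.$$
The $\alpha_j$ are bounded, and applying $g$ shows that $\beta_j\to0$. Let $t_j$ be the positive root of $t^2+\alpha_jt=s_1$. These roots are bounded, and
$$F(x_j+t_jv_j)=F(x_j)+t_j(\alpha_jr_1+\beta_je)+t_j^2Q(v_j)\to z_0+s_1r_1.$$
This removes one term from (4.4). After $q$ steps we have $z\in\operatorname{cl}F(X)+D$.

*Necessity.* Suppose that (M) fails, and take $f,r,N$ from Lemma 4.1(ii). As $\dim N\le m-2$, we can choose
$$J:N\to\ker f\ \text{ linear and injective},\qquad r\notin J(N).\tag{4.5}$$
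Define $T(v+w)=Jv$ for $v\in N$ and $w\in N^\perp$. For a unit vector $v_0\in N$, the points $F(\pm v_0)=r\mp Jv_0$ have midpoint $r$. We claim that
$$r\notin\operatorname{cl}(F(X)+D).\tag{4.6}$$

Otherwise $F(v_j+w_j)+d_j\to r$, with $v_j\in N$, $w_j\in N^\perp$ and $d_j\in D$. Applying $f_0$ shows that $(v_j)$ is bounded. Applying $f$ shows that $w_j\to0$ and $d_j\to0$. A cluster point $v$ of $(v_j)$ then satisfies $\|v\|^2r-Jv=r$. By (4.5), this requires both $\|v\|=1$ and $v=0$. Thus (4.6) holds, and $\operatorname{cl}(F(X)+D)$ is not convex. ∎

THEOREM 4.2. *A definite quadratic map $Q$ is scalarisable if and only if (M) holds or $Q(X)$ is contained in a ray.*

PROOF: If (M) holds, apply Theorem 4.1 and Lemma 2.1.

If $Q(X)$ lies in a ray, then $Q(x)=\|x\|^2r$. Given $T$ and $\bar x$, put $S=T-Q'(\bar x)$. The set $(Q-T)(X)-(Q-T)(\bar x)$ equals $\{\|x\|^2r-Sx:x\in X\}$. Its closed conical hull is the convex cone $\mathbb R_+r+S(X)$. The cone in Lemma 2.1 is the closure of the sum of this cone and $D$, so that lemma applies again.

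Suppose that neither condition holds. Take $f,r,N,c$ from Lemma 4.1(ii), and $J$ as in (4.5). By (4.2), $N\ne X$, so there is a unit vector $w_0\in N^\perp$. For $\varepsilon>0$, define
$$T_\varepsilon(v+w)=Jv+\langle w,w_0\rangle(r+\varepsilon e),\qquad v\in N,\ w\in N^\perp.$$
No $g\in B^{st}$ satisfies $g\circ(Q-T_\varepsilon)\ge0$. Such a functional would have $g\circ T_\varepsilon=0$ and $g\circ Q\ge0$, and hence
$$0=g(T_\varepsilon w_0)=g(r)+\varepsilon g(e)>0.$$

It remains to show that $T_\varepsilon\in\partial_{FE}Q(0,0)$ for small $\varepsilon\le c$. Let $z=(Q-T_\varepsilon)(v+w)$ and $s=\langle w,w_0\rangle$, and suppose that $f(z)<0$. Since $f(z)\ge c\|w\|^2-\varepsilon s$, we have
$$0<s\le\|w\|\le\varepsilon/c\le1,\qquad\|w\|^2\le\varepsilon s/c,\qquad f(z)\ge-\varepsilon s.\tag{4.7}$$
Write
$$z=\big[(\|v\|^2-s)r-Jv\big]+\big[2Q(v,w)+Q(w)-\varepsilon se\big].$$
Below, $c_1,c_2>0$ do not depend on $\varepsilon$, $v$ or $w$. By (4.5), the first bracket has norm at least $c_1\big(\|v\|+\big|\|v\|^2-s\big|\big)$. If $\|v\|^2\le s/2$, then $\big|\|v\|^2-s\big|\ge s/2$. Otherwise $\|v\|\ge s/2$, because $s\le1$. In both cases the first bracket has norm at least $c_1(\|v\|+s)/3$.

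By (4.7), the second bracket has norm at most $c_2\varepsilon(\|v\|+s)$. For small $\varepsilon$ we conclude that $\|z\|\ge c_1s/4$, and so
$$f(z)\ge-\frac{4\varepsilon}{c_1}\|z\|\ge-\delta_f\|z\|.$$
Lemma 2.2 completes the proof. ∎

COROLLARY 4.1. *Let $X=\mathbb R^n$, $m\ge3$, and let $Q$ be definite. If the polynomial $f\mapsto\det A_f$ has no repeated factor, then (M) holds if and only if $Q$ is $D$-convex.*

PROOF: If $Q$ is $D$-convex, then $A_f$ is positive semidefinite on $D^*$. For $f\in B^{st}$ we have $f-\varepsilon f_0\in D^*$ for some $\varepsilon>0$, so $\mu(f)=0$.

Otherwise $B^{st}$ meets both the interior and the complement of the convex cone $\{f:A_f\succeq0\}$. It therefore meets the boundary of that cone in a set of dimension $m-1$. Under (M), the nullity of $A_f$ is at least two on this set, so the determinant and its gradient vanish there. This is impossible, since the singular zeros of a polynomial without repeated factors form a set of dimension at most $m-2$. ∎

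## 5. OPTIMALITY CONDITIONS

Let $Z$ have finite dimension $k\ge1$, and let $E\subset Z$ be a closed pointed convex cone with nonempty interior. Let $F:X\to2^Y$ and $G:X\to2^Z$ be admissible for $D$ and $E$ respectively, with the same domain $X_0$. Then $H(x)=F(x)\times G(x)$ is admissible for $D\times E$. For $T\in L(X,Y)$, $S\in L(X,Z)$ and $z_0\in Z$, consider
$$\text{(VP)}\qquad\min_{x\in X_0}\ F(x)-Tx\quad\text{such that}\quad(G(x)-Sx-z_0)\cap(-E)\ne\emptyset.$$

DEFINITION 5.1: Problem (VP) satisfies *Slater's condition* if $(G-S)(X_0)-z_0$ meets $-\operatorname{int}E$. It satisfies the *multiplier rule* if, for each strictly efficient point $\bar y$ of its set $M$ of feasible values, there are $s^*\in B^{st}$ and $k^*\in E^*$ with
$$s^*(y-Tx)+k^*(z-Sx-z_0)\ge s^*(\bar y),\qquad\forall x\in X_0,\ y\in F(x),\ z\in G(x).\tag{5.1}$$

This is the inequality of [10, Lemma 4.1]. The next theorem shows that ic-cone-convexlikeness, which is sufficient there, becomes necessary once the rule is required for all affine perturbations.

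THEOREM 5.1. *Let $F$ and $G$ be as above, and suppose that $X_0$ is not contained in a line. The following are equivalent.*

(a) *The multiplier rule holds for every $(T,S,z_0)$ satisfying Slater's condition.*

(b) *$\kappa(H)\ge m+k$.*

(c) *Every continuous affine perturbation of $H$ is ic-$(D\times E)$-convexlike.*

PROOF: Give $D\times E$ the base $B'=\operatorname{conv}\big((B\times\{0\})\cup(\{0\}\times B_E)\big)$, where $B_E$ is a compact base of $E$. Theorem 3.1 shows that (b) and (c) are equivalent.

Assume (b), and let $\bar y\in FE(M,B)$. By Theorem 3.1, the cone
$$W=\operatorname{cone}\big((H-(T,S))(X_0)+D\times E-(\bar y,z_0)\big)$$
is convex. By Lemma 2.1, it misses $(U-B)\times\{0\}$ for some ball $U$. Separation in finite dimensions gives $(s^*,k^*)\ne0$ which is nonnegative on $W$ and satisfies $\inf s^*(B)\ge\sup s^*(U)$. Thus $k^*\in E^*$ and (5.1) holds. Slater's condition excludes $s^*=0$, so $s^*\in B^{st}$.

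If (b) fails, apply Lemma 3.3 to $H$ with $O=Y\times(-\operatorname{int}E)$. This set meets the kernel of each element of $(B')^{st}$, since such an element is nonzero on $Y\times\{0\}$. We obtain $(T,S)$ and a strictly efficient point $(\bar y,z_0)$ of $(H-(T,S))(X_0)$ at which no nonzero element of $D^*\times E^*$ attains its minimum. The last assertion of the lemma gives Slater's condition for $(T,S,z_0)$.

Clearly $\bar y\in M$, and $\operatorname{cone}(M-\bar y)\times\{0\}\subset W$. By Lemma 2.1, $W$ misses $U'-B'$ for some ball $U'$. Hence $\bar y\in FE(M,B)$, although (5.1) has no solution. ∎

For quadratic programmes the criterion is explicit.

THEOREM 5.2. *Let $q_1,\dots,q_m$, with $m\ge2$, be continuous quadratic forms on a real Hilbert space $X\neq\{0\}$. Suppose that some nonnegative combination of them is uniformly positive. The following are equivalent.*

(a) *Let $F_i=q_i-p_i$ with arbitrary $p_i\in X^*$, and let $b_2,\dots,b_m$ be any numbers for which the system $F_i(x)<b_i$, $i\ge2$, is solvable. Then*
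$$\inf\{F_1(x):F_i(x)\le b_i,\ i\ge2\}=\max_{\lambda\ge0}\ \inf_{x\in X}\Big(F_1(x)+\sum_{i\ge2}\lambda_i(F_i(x)-b_i)\Big).$$

(b) *Whenever $f_1,\dots,f_m>0$ and the form $\sum f_iq_i$ is nonnegative, it is either uniformly positive or has multiplicity at least $m-1$.*

*If (b) fails, some strictly feasible choice of the data has a positive duality gap.*

PROOF: Condition (b) is (M) for $Q=(q_1,\dots,q_m)$ and $D=\mathbb R^m_+$. Write $F=(F_1,\dots,F_m)$ and let $\alpha$ be the primal infimum. It is finite by feasibility and definiteness.

Assume (b). By Theorem 4.1, $W=\operatorname{cl}(F(X)+D)$ is convex. The point $(\alpha,b_2,\dots,b_m)$ is not interior to $W$, since otherwise a feasible point would have value less than $\alpha$. Hence some nonzero $g\ge0$ satisfies $g(z)\ge g(\alpha,b_2,\dots,b_m)$ on $W$. Strict feasibility gives $g_1>0$, and $\lambda_i=g_i/g_1$ proves (a).

Suppose that (b) fails, and take $f,r,N$ from Lemma 4.1(ii). The vectors $\tau\in\ker f$ with $\tau_2,\dots,\tau_m>0$ form a nonempty open subset of $\ker f$, which has dimension at least two. Choose such a $\tau\notin\mathbb Rr$, a unit vector $v_0\in N$, and $J$ as in (4.5) with $Jv_0=\tau$. Let $F$ be the map in the necessity part of Theorem 4.1, and let $b_i=r_i$, where $r=(r_1,\dots,r_m)$.

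The point $v_0$ is strictly feasible, since $F(v_0)=r-\tau$. By (4.6), $\alpha>r_1$. For every $\lambda$, the average of the Lagrangian at $v_0$ and $-v_0$ is $r_1$. The dual value is therefore at most $r_1$. ∎

REMARK 5.1. Under the positivity assumption, Theorem 5.2 accounts for the following known cases.

1. For one constraint, (b) is automatic; compare [15].
2. For Hermitian forms the real multiplicities are even, which allows two constraints [3].
3. For matrices $I_d\otimes A_i$ the multiplicities are divisible by $d$, which allows $d$ constraints [2, 19].
4. For a nonconvex trust-region problem with $j$ arbitrary linear inequalities, (b) says that the least eigenvalue has multiplicity at least $j+1$. So the dimension condition of [9] is necessary as well as sufficient when the affine data are arbitrary.

Condition (b) does not require any such symmetry.

EXAMPLE 5.1. There are real symmetric $16\times16$ matrices $P_1,\dots,P_8$ with $P_iP_j+P_jP_i=2\delta_{ij}I$ which generate the full matrix algebra [11, Chapter I]. Take the nine forms $\langle P_ix,x\rangle$ and $\|x\|^2$. For positive weights, their combination has the eigenvalues
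$$f_9\pm(f_1^2+\dots+f_8^2)^{1/2},$$
each with multiplicity eight. Thus (b) holds. Every strictly feasible programme with these quadratic parts, which has eight constraints in sixteen variables, has no duality gap.

A linear map preserving all nine forms is orthogonal and commutes with every $P_i$, so it is $\pm I$. The system therefore has neither a complex structure nor repeated blocks.
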